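# On Learning Networks of Finite Nodes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning functions, networks, dimension, undecidability, free spectra.

**Abstract.** Suppose a learner knows that the target function is computed by a network built from a given finite set of node functions, and knows nothing else. In the classical cases, the number of examples needed is either polynomial or exponential in the number $n$ of inputs, and the node functions reveal which. We show that both statements fail in general. There are infinitely many intermediate growth rates, among them $2^{(\log n)^{2+o(1)}}$ and $2^{n^{1/r+o(1)}}$ for each integer $r\ge2$. Our main theorem is that no algorithm, given the tables of the node functions, can distinguish networks learnable in time $2^{O(\sqrt n\log n)}$ from networks that require $2^{\Omega(n)}$ examples. In algebraic terms, it is undecidable whether a finite algebra has a doubly exponential free spectrum.

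## 1. Introduction

We study how many examples are needed to learn a network when only its type of node is known.

Natarajan (1989) asked how the number of examples depends on the learner's prior knowledge. He showed that it is governed by the *dimension* of the space of functions that this knowledge leaves open, that is, by the logarithm of its size. He applied this to networks, observed that the familiar ones are hard to fit to data, and proposed investigating weaker types of network.

Such an investigation calls for a way to tell how weak a type of network is. We take a type to be a finite set of node functions on a finite alphabet, which we call a *basis*. We put no limit on the number of nodes, so that all of the learner's prior knowledge lies in the basis. Our question is this: given the basis, how many examples does the learner need?

The known answers are strikingly uniform.

- On two letters, the dimension is at most linear or else exponential. This follows from Post's (1941) classification, and ten Cate (2026) gives the resulting learning theorem.
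- For the multiplication of a finite group, the dimension is polynomial if the group is nilpotent and exponential otherwise (Neumann, 1963; Higman, 1967).
- The same two possibilities hold for every basis generating a congruence modular variety, and so for every basis containing a group operation (Berman & Blok, 1987; Kearnes, 1999).
- For the related problem of counting the relations preserved by a basis, the dichotomy holds on every finite alphabet (Berman et al., 2010).

Algebraists call the number of $n$-input functions of a basis its *free spectrum*. Berman (1995) and Seif (2008) give further results on gaps in its growth. One might therefore hope for a general dichotomy, with a criterion that can be checked on the tables. We prove that there is neither a dichotomy nor a decision procedure. To our knowledge, both conclusions are new.

Learnability is known to be undecidable when the space is described by an arbitrary program (Caro, 2023), and it can be independent of set theory over uncountable domains (Ben-David et al., 2019). Here the description is a few finite tables, and the space contains *every* network that can be wired from them. This is the source of the difficulty. Nodes that simulate a machine are easy to design, but unintended wirings of such nodes will ordinarily make the dimension exponential whatever the machine does.

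We use two ideas from elsewhere. The first is to run a computation across the coordinates of a power of a finite algebra, with an absorbing letter to punish errors, as in McKenzie (1996). The second is to restart a counter machine on a budget that can only shrink, as in Mayr's (2003) work on lossy counter machines. We add a guard that controls all unintended wirings, and a random selection that finds reliable counter tokens among arbitrary sets.

Section 2 fixes the framework. Section 3 shows how to program a basis by means of rules. Section 4 constructs bases of intermediate dimension, and Section 5 proves the undecidability theorem. Two technical proofs are placed in the Appendix.

## 2. Preliminaries

Logarithms are to base 2. Constants in asymptotic notation may depend on the basis.

**Definition.** A *basis* is a finite alphabet $A$ together with finitely many *node functions*, each of the form $A^t\to A$. A *network* is an acyclic circuit of such nodes, with $n$ input terminals and one output. We write $F_n$ for the set of functions $A^n\to A$ computed by networks, and $dim(F_n)=\log|F_n|$.

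**Definition.** An algorithm *learns* the basis if it behaves as follows. It is given $n$, an error parameter $h$, and examples $(x,f(x))$, where $f\in F_n$ and the points $x$ are drawn independently from an arbitrary unknown distribution. With probability at least $1-1/h$, it outputs a function that disagrees with $f$ with probability at most $1/h$.

The output need not be a network. As in Natarajan's framework, the number of examples may depend on $n$ and $h$ but not on the size of the target's description.

**Example 1.** For the basis $\{\wedge\}$ on $\{0,1\}$, the dimension is less than $n$. For $\{\wedge,\vee\}$, the networks compute all nonconstant monotone functions, and the dimension is $2^{\Omega(n)}$. □

We say that $F_n$ *shatters* $S\subseteq A^n$ if there are two letters such that every assignment of these letters to the points of $S$ extends to a member of $F_n$. We use two standard facts.

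(a) If the target lies in a finite set $H$, it suffices to output any member of $H$ consistent with $O(h(\log|H|+\log h))$ examples (Natarajan, 1989, Theorem 3).

(b) If $F_n$ shatters $d\ge2$ points, every learner needs $\Omega(d)$ examples at $h=100$ (Ehrenfeucht, Haussler, Kearns, & Valiant, 1989).

**Definition.** A basis has *complexity between $L(n)$ and $T(n)$* if, for all large $n$, the space $F_n$ shatters at least $L(n)$ points, $dim(F_n)\le T(n)$, and the basis can be learned in time $T(n)\cdot h^{O(1)}$.

In that case the dimension, the number of examples and the learning time, at $h=100$, all lie between $\Omega(L(n))$ and $O(T(n))$.

Our upper bounds come from the decision lists of Rivest (1987). A *term of width $\omega$* is a conjunction of at most $\omega$ conditions $x_i=a$. A *decision list of width $\omega$* is a sequence of such terms, each paired with a letter, ending with the empty term. Its value is the letter of the first term satisfied.

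**Lemma 1.** Suppose every member of $F_n$ is a decision list of width $\omega\ge1$, and put $N=(|A|n+1)^\omega$. Then $dim(F_n)\le N\log(N|A|+1)$, and $F_n$ can be learned in time polynomial in $N$ and $h$.

*Proof.* There are at most $N$ terms, and no list needs a term twice. Hence such lists define at most $(N|A|+1)^N$ functions.

To fit a sample, use Rivest's procedure. Find a term satisfied by at least one remaining example, such that all remaining examples satisfying it have the same value. Append it with that value, discard those examples, and repeat. A suitable term always exists, namely the first term of the target's list satisfied by a remaining example. Finish with the empty term, if it is still unused, and apply (a). □

## 3. Rules and networks

Fix a set $U$ of inputs. A wire carrying one bit defines a subset of $U$, and a wire carrying several bits defines a tuple of subsets. A node then derives one tuple of sets from others. It is convenient to design bases in this language.

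**Definition.** A *rule system* has finitely many predicates, each of positive arity, and finitely many rules of the form

$$\text{head}\ \leftarrow\ \text{premises, side conditions}.$$

The head and the premises are predicates applied to set expressions, built from variables and $\varnothing$ by union, intersection and difference. The side conditions are equations or inclusions between such expressions. Variables are either lower case or upper case.

Every system contains unary predicates Short, Safe and Out, and the following rules.

- (S1) $P(g_1,\dots,g_a)\leftarrow$, for each predicate $P$, where $a$ is its arity.
- (S2) $\mathrm{Short}(X\cup g)\leftarrow\mathrm{Safe}(X)$.
- (S3) $\mathrm{Out}(X)\leftarrow$.

No other rule mentions Short or Out.

**Definition.** Let $U$ be a finite set, and let $G$ be a family of subsets of $U$ containing $\varnothing$. We call the members of $G$ *generators*. A *fact* is a predicate applied to subsets of $U$. A rule may be applied under any substitution such that

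(a) each lower-case variable is a generator;

(b) each upper-case variable is a set $X$ for which $\mathrm{Short}(X)$ has already been derived;

(c) the premises have already been derived and the side conditions hold.

The application derives the head. A fact is *derivable* if finitely many applications derive it.

The *cover number* $c(X)$ is the least number of generators whose union is $X$. By (S1) and (S2), every Short set is a union of generators.

**Definition.** Let $K$ be a nondecreasing function with $K\ge1$. A rule system has *bound $K$* if, for every $U$ and every $G$ with $|G|\le m$, each derivable fact $\mathrm{Safe}(X)$ has $c(X)\le K(m)$.

We now turn a rule system into a basis. The alphabet consists of a letter $\bot$, two letters $(\mathrm{Gen},0)$ and $(\mathrm{Gen},1)$, and the letters $(P,v)$, where $P$ is a predicate of arity $a$ and $v\in\{0,1\}^a$. We call the first component of a letter its *tag*.

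Each rule gives a node function. It has one argument for each variable, expected to carry the tag Gen if the variable is lower case and Short if it is upper case. It has one further argument for each premise, expected to carry the tag of that premise. The node reads one bit for each variable and evaluates all the set expressions as Boolean expressions in these bits. It then checks that

- every argument has the expected tag;
- every premise argument carries the bits prescribed by its expressions;
- the side conditions hold.

If the checks succeed, it outputs the tag and bits of the head. Otherwise it outputs $\bot$. We call these *rule nodes*.

There is one more node function, AND. It maps $(\mathrm{Out},u)$ and $(\mathrm{Out},v)$ to $(\mathrm{Out},u\wedge v)$, and all other pairs to $\bot$. Note that any node receiving $\bot$ outputs $\bot$.

**Lemma 2.** Suppose that $U\in G$, that $|G|\le n$, and that $\mathrm{Short}(U\setminus\{x\})$ is derivable for each $x\in U$. Then $F_n$ shatters $|U|$ points.

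*Proof.* List the generators as $g_1,\dots,g_n$, with repetitions if necessary. Encode $y\in U$ as the input whose $i$th letter is $(\mathrm{Gen},1)$ if $y\in g_i$ and $(\mathrm{Gen},0)$ otherwise. By induction on derivations, each derivable fact $P(X_1,\dots,X_a)$ has a network that, on the code of any $y$, outputs the tag $P$ and the membership bits of $y$ in $X_1,\dots,X_a$.

In particular there are networks for $\mathrm{Out}(U)$ and for each $\mathrm{Out}(U\setminus\{x\})$. Every subset of $U$ is an intersection of these sets, and AND nodes compute intersections. So the codes are distinct and are shattered. □

The converse must account for all networks, including those that output $\bot$ on some inputs and not on others.

**Lemma 3.** Suppose a rule system has bound $K$, and let $a$ be the largest arity of a predicate. Then every member of $F_n$ is a decision list of width $O(K(an+1))$.

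*Proof.* Given in the Appendix. □

**Remark.** The requirement that upper-case variables be Short is the guard mentioned in the introduction. Without it, a node could compare two unions of many generators. The inputs on which such comparisons fail can form an arbitrary Boolean pattern, so the position of the letter $\bot$ would by itself give exponential dimension. With the guard, a set must be certified before it is compared. Rule (S2) lets certified sets grow by one generator at a time. □

The following setting serves for two of our three lower bounds.

**Example 2 (the cube).** Let $U=\{0,1\}^k$, and let $G$ contain $\varnothing$, $U$, and the $2k$ sets $\{y:y_i=b\}$. Fix $x\in U$. For $I\subseteq\{1,\dots,k\}$ put

$$D_I=\{y: y_i\ne x_i\text{ for some }i\in I\}.$$

Suppose that, for every $I$, we can derive $\mathrm{Safe}(D_I)$ once $\mathrm{Short}(D_J)$ has been derived for all $J\subseteq I$. Then (S1), (S2) and induction on $|I|$ show that every $D_I$ is Short. The largest of these sets is $U\setminus\{x\}$. If this works for every $x$, Lemma 2 gives a shattered set of $2^k$ points. □

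## 4. Intermediate dimension

A derivation can be read from its conclusion backwards, as a game. A *prover* selects a rule and a substitution, a *challenger* selects a premise, and the prover must bring every play to an end. Our plan is to make the prover take a set apart into generators, while the challenger makes demands that only a large family of generators can meet.

To measure the part of a set that remains, let $\kappa(R,C)$ be the least number of generators, each contained in $R$, whose union contains $R\setminus C$. Thus $\kappa(R,\varnothing)=c(R)$, and $\kappa(R,C)\le1$ if $R$ is a generator. For any generator $g$,

$$\kappa(R,C)\ge\kappa(R\cup g,C)-1,\qquad \kappa(R,C\cup g)\ge\kappa(R\cup g,C)-1, \tag{1}$$

since adding $g$ to either cover gives a cover of $(R\cup g)\setminus C$. Also,

$$\kappa(R,C)\ge\kappa(R\cup g,C)\quad\text{if } g\subseteq R\cup C, \tag{2}$$

since in that case the set to be covered is the same.

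**Theorem 1.** For every integer $r\ge2$, there is a basis with complexity between $2^{\Omega(n^{1/r})}$ and $2^{O(n^{1/r}\log n)}$.

*Proof.* We let the challenger pick $r$ of the prover's pieces and demand that their union be a generator. The rules are as follows.

- (P1) $\mathrm{Safe}(B)\leftarrow\mathrm{Pick}_r(B,\varnothing)$.
- (P2) $\mathrm{Pick}_i(R\cup g,d)\leftarrow\mathrm{Pick}_i(R,d),\ \mathrm{Pick}_{i-1}(R,d\cup g)$, for $1\le i\le r$.
- (P3) $\mathrm{Pick}_0(R,d)\leftarrow$.

The second entry of any derivable Pick fact is a generator.

**Claim.** Suppose $\mathrm{Pick}_i(Q,d)$ is derivable and $\kappa(Q,d)\ge t+1$, where $t\ge0$. Then at least $\binom ti$ generators $w$ satisfy $d\subseteq w\subseteq d\cup Q$.

*Proof.* We use induction on the derivation. If $i=0$, take $w=d$. If $i\ge1$ and $t=0$, there is nothing to prove. Otherwise $Q$ is not a generator, so the last rule is (P2), with $Q=R\cup g$.

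If $g\subseteq R\cup d$, apply (2) and the inductive hypothesis to the first premise. If not, choose $y\in g\setminus(R\cup d)$. By (1), the first premise supplies $\binom{t-1}{i}$ generators, none containing $y$. The second supplies $\binom{t-1}{i-1}$ generators, all containing $y$. The sum is $\binom ti$. □

If $\mathrm{Safe}(B)$ is derivable from $m$ generators and $B$ is not a generator, the claim gives $\binom{c(B)-1}{r}\le m$. So the system has bound $rm^{1/r}+1$. Lemmas 3 and 1 give the upper bound.

For the lower bound, take the cube and add as generators the sets $D_L$ with $|L|\le r$, for all $x$. There are at most $(2k+1)^r+1$ generators, so we may take $k=\Omega(n^{1/r})$. Fix $x$ and $I$, and suppose $D_J$ is Short for all $J\subseteq I$.

We derive $\mathrm{Pick}_i(D_J,D_L)$ for all $J\subseteq I$ and $|L|\le r-i$, by induction on $|J|$. Use (P3) if $i=0$, and (S1) if $J=\varnothing$. Otherwise use (P2) with $g=D_{\{j\}}$ and $R=D_{J\setminus\{j\}}$, for some $j\in J$. Now (P1) derives $\mathrm{Safe}(D_I)$, and Example 2 applies. □

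The dimension can also be only slightly more than polynomial.

**Theorem 2.** There is a basis with complexity between $2^{\Omega(\log^2n/\log\log n)}$ and $2^{O(\log^2n)}$.

*Proof.* Given in the Appendix. □

**Remark.** In Theorem 2, the challenger dictates one bit of a generator each time the prover removes a piece. So $m$ generators allow only about $\log m$ pieces. On the other hand, each piece can carry $\Omega(\log m)$ bits of information, and the two logarithms multiply. □

## 5. Undecidability

We come to the main result.

**Theorem 3.** From any two-counter machine $M$ one can effectively construct a basis with the following properties.

(a) If $M$ does not halt when started with empty counters, then $F_n$ shatters $2^{\lfloor n/2\rfloor-1}$ points for every $n\ge4$. Every learner then needs $2^{\Omega(n)}$ examples.

(b) If $M$ halts, then $dim(F_n)\le2^{O(\sqrt n\log n)}$, and the basis can be learned in time $2^{O(\sqrt n\log n)}h^{O(1)}$.

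We first describe the rules, and then prove one lemma for each case.

The machine is deterministic and has a start state and a halt state. Every other state $q$ is of one of two kinds.

- It increments a counter and passes to a state $q^+$.
- It tests a counter. If the counter is zero, it passes to a state $q^0$. Otherwise it decrements the counter and passes to $q^+$.

We add a third counter, the *clock*, which is never tested, and insert an increment of the clock before every instruction. This does not affect halting, and every cycle of states now increments the clock.

We think of the counters as holding tokens, and keep the unused tokens in a reservoir numbered 0. Each nonhalting state then has a source $a$ and a destination $b$. An increment moves a token from $a=0$ to its counter $b$. A decrement moves one from its counter $a$ to $b=0$.

Write $\mathbf X$ for $(X_0,X_1,X_2,X_3)$, and $\mathbf X[a:=Z]$ for this tuple with entry $a$ replaced by $Z$. The first three rules let the challenger fill the reservoir with any of the prover's pieces.

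- (C1) $\mathrm{Safe}(B)\leftarrow\mathrm{Choose}(B,\varnothing)$.
- (C2) $\mathrm{Choose}(R\cup g,C)\leftarrow\mathrm{Choose}(R,C),\ \mathrm{Choose}(R,C\cup g)$.
- (C3) $\mathrm{Choose}(\varnothing,C)\leftarrow\mathrm{Run}_{\rm start}(C,\varnothing,\varnothing,\varnothing)$.

The remaining rules run the machine. In them, $a$ and $b$ are the source and destination of the nonhalting state $q$.

- (M1) $\mathrm{Run}_q(\mathbf X)\leftarrow\mathrm{Move}_q(\mathbf X,X_a)$, if $q$ increments.
- (M2) $\mathrm{Run}_q(\mathbf X)\leftarrow\mathrm{Move}_q(\mathbf X,X_a),\ \mathrm{Run}_{q^0}(\mathbf X[a:=\varnothing])$, if $q$ tests.
- (M3) $\mathrm{Run}_{\rm halt}(\mathbf X)\leftarrow\mathrm{Run}_{\rm start}(X_0\cup X_1\cup X_2\cup X_3,\varnothing,\varnothing,\varnothing)$.
- (M4) $\mathrm{Move}_q(\mathbf X,\varnothing)\leftarrow$.
- (M5) $\mathrm{Move}_q(\mathbf X,R\cup g)\leftarrow\mathrm{Move}_q(\mathbf X,R),\ \mathrm{Run}_{q^+}(\mathbf X[a:=Z,\ b:=X_b\cup g]),\ X_a=Z\cup g$.

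**Remark.** To move a token, the prover lists the pieces of the source and the challenger picks one. The challenger may also declare a counter to be zero, at the price of losing whatever it holds. A halting run can be repeated forever without loss, and so defeats the prover. The prover's natural defense is to offer a generator that holds two tokens at once. Doing this for most pairs of $k$ tokens takes about $k^2$ generators, which accounts for the square root in the theorem. □

**Lemma 4.** If $M$ does not halt, then $\mathrm{Short}(U\setminus\{x\})$ is derivable for every point $x$ of the cube.

*Proof.* Fix $x$ and $I$, and suppose $D_J$ is Short for all $J\subseteq I$. By Example 2 it suffices to derive $\mathrm{Safe}(D_I)$. We substitute only these sets $D_J$ for upper-case variables.

A *position* is a tuple $(q,I_0,I_1,I_2,I_3)$, where $q$ is a state and the $I_a$ are disjoint subsets of $I$. Positions have three kinds of successor.

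- At a nonhalting state, move any one element from $I_a$ to $I_b$, and pass to $q^+$.
- At a testing state, replace $I_a$ by $\varnothing$, and pass to $q^0$. Call this a *loss* if $I_a$ was not empty.
- At the halt state, move all elements to $I_0$, and pass to the start state. Call this a *restart*.

We claim that there is no infinite sequence of successive positions. Such a sequence would have finitely many losses, since the total number of elements never rises and each loss lowers it. It would have infinitely many restarts, since otherwise $I_3$ would grow without bound. Between two consecutive restarts after the last loss, the numbers $|I_1|,|I_2|,|I_3|$ would trace a correct run of $M$ from empty counters to the halt state. This contradicts the hypothesis.

We may therefore use well-founded induction to derive $\mathrm{Run}_q(\mathbf X)$ at every position, where $\mathbf X=(D_{I_0},\dots,D_{I_3})$. At the halt state, apply (M3). At any other state, first derive $\mathrm{Move}_q(\mathbf X,D_J)$ for all $J\subseteq I_a$, by induction on $|J|$. Rule (M4) handles $J=\varnothing$. Otherwise choose $j\in J$ and apply (M5) with

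$$g=D_{\{j\}},\qquad R=D_{J\setminus\{j\}},\qquad Z=D_{I_a\setminus\{j\}}.$$

Its Run premise belongs to a successor position. Taking $J=I_a$, we can then apply (M1) or (M2). The second premise of (M2) also belongs to a successor.

In particular, $\mathrm{Run}_{\rm start}(D_L,\varnothing,\varnothing,\varnothing)$ is derivable for every $L\subseteq I$. By (C3), (C2) and induction on $|J|$, so is $\mathrm{Choose}(D_J,D_L)$ for all $J,L\subseteq I$. Rule (C1) now gives $\mathrm{Safe}(D_I)$. □

**Lemma 5.** Suppose $M$ halts, and the sum of its three counters never exceeds $j$ during the run. Then the system has bound $K(m)=\lceil(4j+32)\sqrt m\,\rceil$.

*Proof.* Let $|G|\le m$ and $k=K(m)$. Suppose that $\mathrm{Safe}(B)$ is derivable and $c(B)>k$. Since $B$ is not a generator, the fact was derived by (C1). Fix a finite derivation tree for $\mathrm{Choose}(B,\varnothing)$.

**Claim.** There are sets $Y\subseteq C\subseteq U$ such that

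(i) $|Y|\ge j+8$;

(ii) no generator contained in $C$ contains two points of $Y$;

(iii) $\mathrm{Run}_{\rm start}(C,\varnothing,\varnothing,\varnothing)$ is derivable.

*Proof.* Put $p=1/(2\sqrt m)$. We walk from the root of the tree through applications of (C2), until we meet a Choose fact derived by another rule.

Consider an application with head $\mathrm{Choose}(R\cup g,C')$. Call it *essential* if $g\not\subseteq R\cup C'$. At each of the first $k$ essential applications, first fix a *marker* $y\in g\setminus(R\cup C')$, and then toss a fresh coin.

- With probability $p$, *accept* the marker and pass to $\mathrm{Choose}(R,C'\cup g)$.
- Otherwise, *reject* it and pass to $\mathrm{Choose}(R,C')$.

At every other application, pass to $\mathrm{Choose}(R,C')$. Let $C$ be the second entry of the final fact, and let $Y$ be the set of accepted markers.

The value of $\kappa$ on the two entries starts at $c(B)\ge k+1$. It ends at most 1, because the final fact comes from (C3) or (S1), so its first entry is a generator. By (1) and (2), it falls by at most one at an essential application and does not fall at any other. Hence every walk meets at least $k$ essential applications.

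After a marker $y$ is fixed, all later pieces lie inside a set $R$ that omits $y$. Consequently the markers are distinct, and *a marker belongs to $C$ if and only if it was accepted*.

The number $|Y|$ is therefore binomial with mean $kp\ge2j+16$. By Chebyshev's inequality, it is less than $kp/2$ with probability at most $4/(kp)\le1/4$. So (i) fails with probability at most $1/4$.

Next fix a generator $w$. Suppose that $w\subseteq C$ and that $w$ contains two points of $Y$. Then all markers in $w$ were accepted, and in particular the first two were. Whether a marker lies in $w$ is determined before its coin is tossed. Hence the probability that $w$ contains at least two markers and the first two are both accepted is at most $p^2$. Summing over generators, (ii) fails with probability at most $mp^2=1/4$.

Choose a walk satisfying (i) and (ii). Then $C$ is not a generator, so the final fact was not derived by (S1). It was derived by (C3), which gives (iii). □

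We now use the points of $Y$ as tokens. Call a fact $\mathrm{Run}_q(\mathbf X)$ *faithful* if $Y$ can be partitioned into possibly empty sets $Y_0,\dots,Y_3$ such that

- $Y_i\subseteq X_i\subseteq C$ for each $i$, and
- $(q,|Y_1|,|Y_2|,|Y_3|)$ is a configuration in the run of $M$.

Call a fact $\mathrm{Move}_q(\mathbf X,Q)$ *faithful* if there is such a partition with $Q\cap Y_a\ne\varnothing$, where $a$ is the source of $q$.

The fact in (iii) is faithful, with $Y_0=Y$. We show that every rule application with a faithful head has a faithful premise. This will contradict the finiteness of its derivation.

*Rules (S1) and (M4).* Neither has a faithful head. Since $|Y|>4$, some $X_i$ contains two points of $Y$, so by (ii) it is not a generator. This excludes (S1). The last entry of a faithful Move fact is not empty, which excludes (M4).

*Rule (M1).* After the increment, the counters sum to at most $j$. So $Y_0\ne\varnothing$, and $\mathrm{Move}_q(\mathbf X,X_0)$ is faithful.

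*Rule (M2).* If $Y_a\ne\varnothing$, the Move premise is faithful. If $Y_a=\varnothing$, the machine passes to $q^0$, and the Run premise is faithful with the same partition.

*Rule (M3).* The premise is faithful with $Y_0=Y$.

*Rule (M5).* Take $y\in Y_a\cap(R\cup g)$. If $y\in R$, the Move premise is faithful. Otherwise $y\in g$. The side condition gives $g\subseteq X_a\subseteq C$, so by (ii) the generator $g$ contains no other point of $Y$. Hence

$$Y_a\setminus\{y\}\subseteq Z\subseteq C,\qquad Y_b\cup\{y\}\subseteq X_b\cup g\subseteq C.$$

Moving $y$ from $Y_a$ to $Y_b$ gives the next configuration of $M$, whose state is $q^+$. So the Run premise is faithful. □

*Proof of Theorem 3.* Take the basis of the rule system just described. Its tables can be written down from $M$ without knowing whether $M$ halts.

If $M$ does not halt, apply Lemmas 4 and 2 to the cube with $k=\lfloor n/2\rfloor-1$, which has $2k+2\le n$ generators. This gives (a). If $M$ halts, Lemmas 5 and 3 show that every member of $F_n$ is a decision list of width $O(\sqrt n)$. Lemma 1 gives (b). □

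Halting from empty counters is undecidable for two-counter machines (Minsky, 1967). We therefore have the following.

**Corollary 1.** Given the tables of a basis, each of these questions is undecidable.

(a) Can the basis be learned from $2^{o(n)}h^{O(1)}$ examples?

(b) Can it be learned in time $2^{o(n)}h^{O(1)}$?

(c) Is its free spectrum doubly exponential, that is, is $|F_n|\ge2^{2^{\Omega(n)}}$?

The theorem also bears on Natarajan's criterion of feasibility, which asks for polynomially many examples. Let $F_n^*$ consist of the functions computed by networks attached to at most $\lceil(\log n)^{3/2}\rceil$ of the $n$ terminals.

**Corollary 2.** Given a basis, it is undecidable whether the spaces $F_n^*$ can be learned from a number of examples polynomial in $n$ and $h$.

*Proof.* Put $s=\lceil(\log n)^{3/2}\rceil$ and use the basis of Theorem 3. If $M$ halts, then

$$dim(F_n^*)\le s\log n+2^{O(\sqrt s\log s)}=n^{o(1)}.$$

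If it does not, $F_n^*$ shatters $2^{\lfloor s/2\rfloor-1}$ points, which exceeds every polynomial in $n$. Apply the two facts of Section 2. □

**Remark.** For each single $n$, the dimension is computable, since one can close the $n$ coordinate functions under the node functions and count. It is the rate of growth that cannot be determined. For instance, let $M$ search for a contradiction in ZFC. If ZFC is consistent, the resulting finite basis requires exponentially many examples, and by Gödel's second theorem ZFC cannot prove this. □

## 6. Conclusion

We considered learners whose only prior knowledge is the set of node functions from which the target is built. Such knowledge can leave the learner with a task of quasi-polynomial size, or with one of infinitely many sizes between that and exponential. Whether it reduces the task below exponential size at all is undecidable. These results hold for both information complexity and time complexity, and they use no unproved assumptions. An effective classification of network types by their rate of growth must therefore be confined to special families of bases, as the classical results are.

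We have not settled whether *polynomial* dimension is decidable for the unrestricted spaces $F_n$. Our proof depends on the cost of adding all pairwise unions as generators, and that cost is only polynomial. We also do not know whether undecidability persists on a fixed alphabet. Ours grows linearly with the number of states of the machine, while two letters are too few.

## Appendix

**Lemma 3.** Suppose a rule system has bound $K$, and let $a$ be the largest arity of a predicate. Then every member of $F_n$ is a decision list of width $O(K(an+1))$.

*Proof.* Put $m=an+1$. Let $s$ be the largest number of variables in a rule, and let $t$ be the largest number of arguments of a node.

Over any family of at most $m$ generators, every Short set is a union of at most $K(m)+1$ generators, by (S1) and (S2). Every derivable fact is the head of a rule application whose variables are generators or Short sets. So each derivable fact has at most $s(K(m)+1)$ generators such that membership in them determines membership in all the sets of the fact. Put $\omega=ts(K(m)+1)$.

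Consider a network. We may assume that its output is not a terminal and that every node has a path to the output. Then the output is $\bot$ whenever any node has the value $\bot$. Each node function has only one possible output tag. If some wire joins a node to an argument expecting a different tag, the network is constantly $\bot$, so we assume there is no such wire. In particular, no AND node feeds a rule node, since no rule has Out as a premise.

For a rule node $v$, let $U_v\subseteq A^n$ be the set of inputs on which all arguments of $v$ have their expected tags.

**Claim.** On $U_v$, the value of $v$ is determined by a fixed set of at most $\omega$ terminals.

*Proof.* Assume $U_v\ne\varnothing$. On $U_v$, no node upstream of $v$ has the value $\bot$. So each terminal upstream of $v$ has a fixed tag there, and its bits define at most $a$ subsets of $U_v$. Take all these subsets, together with $\varnothing$, as generators. There are at most $m$ of them, and membership in each is determined by one terminal.

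Each of these terminals represents either a generator or a fact derivable by (S1). Each upstream node passes its checks at every point of $U_v$. Its arguments therefore give a valid application of its rule over the universe $U_v$, and by induction it represents a derivable fact.

Thus every argument of $v$ is determined on $U_v$ by at most $s(K(m)+1)$ terminals. There are at most $t$ arguments, and they determine the value of $v$, whether or not it is $\bot$. □

We build the decision list in three stages.

1. For each wire leaving a terminal $x_i$, and each letter $e$ that lacks the tag expected on that wire, list the term $x_i=e$ with value $\bot$.

2. Take the rule nodes in topological order. For each node $v$, list with value $\bot$ every assignment to its determining terminals that occurs in $U_v$ and makes $v$ equal to $\bot$. By induction, an input that reaches these entries has correct terminal tags and gives $\bot$ at no earlier rule node, so it lies in $U_v$. It is therefore caught by these entries exactly when $v$ has the value $\bot$.

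3. An input that survives both stages gives $\bot$ at no node. If the output is a rule node, list the assignments to its determining terminals with the corresponding values, and end with an arbitrary default. If the output is an AND node, its bit is a conjunction of bits of terminals and rule nodes. For each of these, list with value $(\mathrm{Out},0)$ the assignments to its determining terminals that make its bit zero, and end with the default $(\mathrm{Out},1)$.

The list has width at most $\omega$ and agrees with the network on all of $A^n$. □

**Theorem 2.** There is a basis with complexity between $2^{\Omega(\log^2n/\log\log n)}$ and $2^{O(\log^2n)}$.

*Proof.* We use the following rules.

- (W1) $\mathrm{Safe}(B)\leftarrow\mathrm{Win}(B,\varnothing)$.
- (W2) $\mathrm{Win}(R\cup g,w)\leftarrow\mathrm{Step}(R\cup g,R,R\cup g,w)$.
- (W3) $\mathrm{Step}(Q,R,R,w)\leftarrow\mathrm{Win}(R,w)$.
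- (W4) $\mathrm{Step}(Q,R,Y,w)\leftarrow\mathrm{Step}(Q,R,X,w),\ \mathrm{Win}(R,w_0),\ \mathrm{Win}(R,w_1)$, with side conditions
$$w_0\setminus Q=w_1\setminus Q=w\setminus Q,\qquad Y\setminus X\subseteq w_1\setminus w_0.$$

**Claim.** If $\mathrm{Win}(Q,w)$ is derivable, at least $2^{c(Q)-1}$ generators agree with $w$ outside $Q$.

*Proof.* We use induction on the derivation. If $c(Q)\le1$, the generator $w$ itself suffices. Otherwise $Q$ is not a generator, and (S1) derives no fact with first entry $Q$. The derivation therefore consists of an application of (W3), then a possibly empty chain of applications of (W4), and finally (W2) with $Q=R\cup g$. Along the chain, the third entry passes from $R$ to $Q$.

If $Q=R$, the premise of (W3) is the same fact with a shorter derivation, and we are done. Otherwise choose $y\in Q\setminus R$. Some application of (W4) in the chain has $y\in Y\setminus X$, and hence $y\in w_1\setminus w_0$.

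Since $c(R)\ge c(Q)-1$, each of its two Win premises supplies at least $2^{c(Q)-2}$ generators. They agree outside $R$ with $w_0$ and $w_1$ respectively. The two families differ at $y$, and all their members agree with $w$ outside $Q$. □

So the system has bound $1+\log m$, and Lemmas 3 and 1 give the upper bound.

For the lower bound, let $U=(\{0,1\}^\ell)^k$. A point $y$ thus consists of $k$ blocks $y_1,\dots,y_k$ of $\ell$ bits each. Besides $\varnothing$ and $U$, we take two kinds of generator.

- For each block $j$ and each nonempty string of at most $\ell$ bits, take the set of $y$ such that $y_j$ does not begin with that string.
- A *table* assigns to each block $j$ either a blank or a triple $(l_j,\beta_j,b_j)\in\{1,\dots,\ell\}\times\{0,1\}^2$. Given $y$, find the least nonblank $j$ such that bit $l_j$ of $y_j$ differs from $\beta_j$. The generator of the table contains $y$ if this $j$ exists and $b_j=1$.

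There are at most $2+k2^{\ell+1}+(4\ell+1)^k$ generators. For large $n$ this is at most $n$ if we set

$$\ell=\left\lfloor\tfrac12\log n\right\rfloor,\qquad k=\left\lfloor\frac{\log n}{2\log(4\ell+1)}\right\rfloor.$$

Fix $x\in U$. Let $B_j$ be the set of points that differ from $x$ in one of the first $j$ blocks. Let $B_{j,l}$ be the union of $B_{j-1}$ and the set of points that differ from $x$ within the first $l$ bits of block $j$. Then $B_{j,0}=B_{j-1}$ and $B_{j,\ell}=B_j$.

We show by induction on $j$ that $\mathrm{Short}(B_j)$ is derivable, and that $\mathrm{Win}(B_j,w)$ is derivable for every table $w$ that is blank in blocks $1,\dots,j$. For $j=0$ we have $B_0=\varnothing$, and (S1) applies.

Let $j\ge1$. The wholly blank table defines $\varnothing$, so (W1) gives $\mathrm{Safe}(B_{j-1})$. By (S2), every $B_{j,l}$ is Short.

Now let $w$ be blank in blocks $1,\dots,j$. We derive $\mathrm{Step}(B_j,B_{j-1},B_{j,l},w)$ for $l=0,\dots,\ell$ in turn. Rule (W3) handles $l=0$. For $l\ge1$, let $\beta$ be bit $l$ of $x_j$. For $b\in\{0,1\}$, let $w_b$ be the table $w$ with $(l,\beta,b)$ entered in block $j$. These tables have three properties.

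- They are blank in blocks $1,\dots,j-1$, so both facts $\mathrm{Win}(B_{j-1},w_b)$ are derivable.
- They agree with $w$ outside $B_j$, since $y_j=x_j$ there.
- Every point of $B_{j,l}\setminus B_{j,l-1}$ differs from $x$ in bit $l$ of block $j$, and so lies in $w_1\setminus w_0$.

Hence (W4) applies. At $l=\ell$, rule (W2) gives $\mathrm{Win}(B_j,w)$, which completes the induction.

Finally, $B_k=U\setminus\{x\}$. By Lemma 2, $F_n$ shatters $2^{k\ell}=2^{\Omega(\log^2n/\log\log n)}$ points. □
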